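# How Much Alignment Do Local Power Iterations Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study `LocalPower`, the distributed SVD algorithm of Li, Wang, Chen and Zhang, in which workers run $p$ power iterations between averaging steps. Local bases are aligned by an orthogonal Procrustes transformation (OPT) or, more cheaply, by fixing column signs. Without OPT, the known bound on the disagreement between workers is exponential in $p$. We determine the true dependence from a Gaussian start. Let $k\ge2$ be the target rank, $\gamma$ the relative eigengap, and $\varepsilon$ the relative distance between the local and global matrices. For $p$ up to a small multiple of $1/\varepsilon$, the worst-case limiting disagreement is $\Theta(p\varepsilon\log k)$ and the worst-case limiting error is $\Theta(p\varepsilon^2\log k/\gamma)$. For $p$ beyond a large multiple of $1/\varepsilon$, sign-fixing can have error close to one in every round, although each worker alone is accurate. This collapse also occurs on two Gaussian samples of arbitrarily large size, with a probability that tends to $1/2$ as $k$ grows. Finally, every family of $e^{o(k^2)}$ alignment matrices can amplify the local error by an unbounded factor.

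## 1 Introduction

This paper concerns the top $k$ right singular vectors of a data matrix whose rows are spread over $m$ workers. Distributed power iteration finds them with one communication per iteration. Li et al. (2021) proposed `LocalPower`, which communicates only once every $p$ iterations and averages the workers' bases.

Averaging bases is delicate, because two bases of nearly the same subspace can be far apart. Li et al. consider three variants: OPT, sign-fixing, and the vanilla version with no alignment. Let $\eta$ be the relative deviation of the local matrices from the global one, and $\kappa$ the condition number. Their Theorem 2 bounds the disagreement between local bases by $O(\eta)$ with OPT and by $O(\sqrt k\,p\kappa^p\eta)$ without it. The second bound is useful only for $p=O(\log(1/\eta)/\log\kappa)$. They recommend sign-fixing as a substitute for OPT on experimental grounds.

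Two questions follow. How far can the exponential bound be improved? And does sign-fixing, like OPT, tolerate arbitrarily many local iterations? For $k=1$ the two alignments coincide, and Garber et al. (2017) show that sign-fixed averaging of local eigenvectors works. For $k>1$, signs cannot remove all the ambiguity of a basis (Charisopoulos et al., 2021). That observation does not settle the question, since poorly aligned bases can still average to a good subspace.

### 1.1 Our Contributions

We answer both questions for the original algorithm with its Gaussian start. Our measure of local error is $\varepsilon=\eta\sigma_1/\sigma_k$, where $\sigma_j$ are the eigenvalues of the global matrix.

- **The exact cost of omitting OPT.** For $p$ up to a small multiple of $1/\varepsilon$, the limiting disagreement is $O(p\varepsilon\log 2k)$ and the limiting error is $O(p\varepsilon^2\log(2k)/\gamma)$ (Theorem 1). We assume neither a bounded condition number nor gaps among the top $k$ eigenvalues. For $k\ge2$, both bounds are tight up to absolute constants (Theorem 2).
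- **A breakdown point.** For $p$ beyond a large multiple of $1/\varepsilon$, sign-fixing can miss a leading direction in every round (Theorem 3). On spiked Gaussian data with $s$ samples on each of two workers, the transition occurs at $p\asymp\sqrt s$ (Theorem 4).
- **No small substitute for OPT.** A finite family $\mathcal F$ of alignment matrices can amplify the local error by a factor of order $k/\sqrt{k+\log|\mathcal F|}$, whatever rule selects from it (Theorem 5).

The admissible number of local iterations thus grows from logarithmic to linear in $1/\varepsilon$, and for sign-fixing it can grow no further. The two multiples of $1/\varepsilon$ depend on the other parameters, and we do not match that dependence.

Sections 2 and 3 fix the setting. Section 4 gives the upper bound, Section 5 the lower bounds, and Section 6 their scope. Proofs are in Appendices A and B, and related work is in Appendix C.

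## 2 Preliminary

**Notation.** We write $\|\cdot\|$ for the spectral norm, $[A;B]$ for vertical stacking, $\mathcal O_{d\times k}$ for the matrices with orthonormal columns, and $\mathcal O_k=\mathcal O_{k\times k}$. A *sign matrix* is diagonal with entries $\pm1$. For $Y$ of full column rank, $\mathsf{orth}(Y)$ is the Q-factor of the QR factorization whose R-factor has positive diagonal. The span of the first $j$ columns of $Y$ is $\mathcal R_j(Y)$. The distance $\mathrm{dist}$ between subspaces of equal dimension is the sine of their largest principal angle.

**Distributed data.** Worker $i$ holds a fraction $w_i$ of the samples, with second-moment matrix $M_i\succeq0$. Any positive semidefinite matrices can arise in this way. The global matrix $M=\sum_iw_iM_i$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d$ and top $k$ eigenvectors $U_k$. Put
$$\gamma=1-\frac{\sigma_{k+1}}{\sigma_k}>0,\qquad \varepsilon=\max_i\frac{\|M_i-M\|}{\sigma_k},\qquad \kappa=\|M\|\|M^\dagger\|.$$

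**Power iteration.** Let $\theta_j(Z)$ be the largest principal angle between $\mathcal R_j(Z)$ and $\mathcal R_j(U_k)$. We use the standard inequality
$$\tan\theta_j(MZ)\le(\sigma_{j+1}/\sigma_j)\tan\theta_j(Z),\tag{1}$$
valid when $\theta_j(Z)<\pi/2$, and its analogue for each $M_i$.

## 3 Algorithms

**LocalPower.** We run the algorithm of Li et al. with $k$ columns and a constant period $p\ge2$. The Gaussian start is $Z_0=\mathsf{orth}(G)$, where $G\in\mathbb R^{d\times k}$ is standard Gaussian and independent of the data. One round maps $Z=Z_n$ to $Z_{n+1}=\Phi(Z)$ as follows.

1. Worker $i$ computes $Z^{(i)}=\mathsf{orth}(M_i^{p-1}Z)$ by orthogonal iteration, and then $M_iZ^{(i)}$.
2. The server selects $D^{(i)}\in\arg\min_{D\in\mathcal F}\|Z^{(i)}D-Z^{(1)}\|_F$.
3. The server forms $Y=\sum_iw_iM_iZ^{(i)}D^{(i)}$ and sets $\Phi(Z)=\mathsf{orth}(Y)$.

All matrices to be orthogonalized have full rank on the events we consider.

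**Alignment.** OPT takes $\mathcal F=\mathcal O_k$, sign-fixing takes the sign matrices, and the vanilla version takes $\mathcal F=\{I\}$. Sign-fixing makes the diagonal of $(Z^{(1)})^\top Z^{(i)}D^{(i)}$ nonnegative. In the last two variants, $\Phi(ZS)=\Phi(Z)S$ for every sign matrix $S$.

## 4 Convergence Analysis

**Definition 1 (Errors).** The error of $Z$ is $\mathrm{err}(Z)=\sin\theta_k(Z)$. The residual of the round that starts at $Z_n$ is $\rho_n=\max_i\|Z^{(i)}D^{(i)}-Z^{(1)}\|$.

**Definition 2 (Good bases).** Fix $0<\beta\le\min\{\gamma,1/(2kp)\}$. The set of *cuts* is $J=\{j\le k:\sigma_{j+1}\le(1-\beta)\sigma_j\}$; it contains $k$. A basis $Z$ is *$L$-good* if $\cos\theta_j(Z)\ge1/L$ for all $j\in J$.

**Assumption 1 (Small local error).** The start $Z_0$ is $L$-good for some $L\ge2$, and
$$\varepsilon\le\frac{\beta}{384\,\ell L^3},\qquad\text{where }\ell=2\lceil\log_2k\rceil+3.\tag{2}$$

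With the largest permitted $\beta$, condition (2) reads $\varepsilon\max\{2kp,1/\gamma\}\le1/(384\ell L^3)$.

**Theorem 1 (Convergence without OPT).** *Under Assumption 1, vanilla `LocalPower` and sign-fixing produce the same iterates, and for all $n\ge0$,*
$$\rho_n\le16\,\ell L^2p\varepsilon,\qquad \mathrm{err}(Z_n)\le L(1-\gamma)^{pn}+320\,\ell L^5\,\frac{p\varepsilon^2}{\gamma}.$$
*From round $n_0=\lceil\ln L/\ln(1+p\beta/8)\rceil$ on, these bounds hold with $2$ in place of $L$ and $n-n_0$ in the exponent in place of $n$. In particular, with absolute constants,*
$$\limsup_n\rho_n=O(p\varepsilon\log2k),\qquad \limsup_n\mathrm{err}(Z_n)=O\Big(\frac{p\varepsilon^2\log2k}{\gamma}\Big).$$
*With probability at least $1-\delta$, the Gaussian start is $L$-good for $L=5k^{3/2}\big(2\sqrt d+\sqrt{2\ln(2/\delta)}\big)/\delta$.*

The first error term falls as fast as it would under $p$ global iterations per round. Hence the factor-$p$ saving in communication holds without any alignment.

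Why does the exponential disappear? A basis computed by QR is determined, up to signs, by its nested subspaces. These are exponentially sensitive only when a weak direction is ordered ahead of a much stronger one. Between consecutive cuts, eigenvalues are so close that $p$ iterations change their relative weights by a factor of at most two. Across a cut, a random start is unlikely to be badly ordered, and we show that averaging never makes it so.

## 5 Lower Bounds

All instances below have two workers of equal weight. Replicating workers extends Theorems 2 and 3 and Proposition 1 to every even $m$. All runs use the Gaussian start.

**Tightness of the limiting bounds.** Each factor in the limiting bounds of Theorem 1 is needed, including the logarithm.

**Theorem 2 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $\gamma\in(0,1/2]$ and $\delta\in(0,1)$. There is $\omega_0>0$ such that, whenever $p\ge2$ and $0<p\varepsilon\le\omega_0$, some instance with $d=k+1$, $\kappa<3$ and parameters $\gamma,\varepsilon$ satisfies*
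$$\liminf_n\rho_n\ge c\,p\varepsilon\log k,\qquad \liminf_n\mathrm{err}(Z_n)\ge c\,\frac{p\varepsilon^2\log k}{\gamma}$$
*with probability at least $1-\delta$, for both the vanilla version and sign-fixing.*

**Collapse of sign-fixing.** At the end of the range of Theorem 1, the error is still of order $\varepsilon$. Increasing $p$ by a factor independent of $\varepsilon$ can raise it almost to one.

**Theorem 3 (Breakdown point).** *Let $d>k\ge3$ and $\delta\in(0,1)$. There is $C$ such that, for every sufficiently small $\varepsilon$, some instance with local error $\varepsilon$, $\kappa\le3$ and $\gamma\ge1/3$ has the following property. For every $p\ge C/\varepsilon$, with probability at least $1-\delta$, sign-fixing gives*
$$\mathrm{err}(Z_n)\ge1-\delta\qquad\text{for all }n\ge1.$$

On these instances each worker's own eigenspace has error $O(\varepsilon)$, and so does the average formed with OPT. The failure comes from orientation. Two bases of a subspace can have positive inner products column by column and still have opposite orientations. The orthogonal matrix relating them then has eigenvalue $-1$, so their sum loses a direction. Orthogonalization fills the vacancy with the small discrepancy between the workers.

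**Gaussian data.** Orientation is stable under perturbation, so the collapse needs no fine tuning. For a Haar-distributed $H\in\mathcal O_k$, let
$$q_k=\mathbb P\Big(\det H\cdot\prod_jH_{jj}<0\Big).$$

**Theorem 4 (Transition on Gaussian data).** *Fix $d>k\ge3$ and $\mu\in[1/2,1)$. Give each of two workers $s$ independent samples from $N(0,\mathrm{diag}(I_k,\mu I_{d-k}))$. Run sign-fixing with $p=p(s)$, and let $s\to\infty$.*

1. *If $p/\sqrt s\to0$, then $\limsup_n\mathrm{err}(Z_n)=O_{\mathbb P}(p/s)$.*
2. *If $p/\sqrt s\to\infty$, then $\inf_{n\ge1}\mathrm{err}(Z_n)$ and $\sup_{n\ge1}\mathrm{err}(Z_n)$ converge in distribution to the same variable $e_*$. It satisfies $\mathbb P(e_*>0)=q_k$ and, when $d\ge k+3$,*
$$\mathbb E[e_*^2\mid e_*>0]\ge1-\frac1{d-k-2}.$$

*Moreover, $q_k>0$ for all $k\ge3$, and $q_k\to1/2$ as $k\to\infty$.*

**Rank two and the vanilla version.** At the cost of a logarithm in $p$, collapse also occurs in these cases.

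**Proposition 1.** *There are absolute constants $C,c>0$ and instances with $\varepsilon\to0$, $\kappa\le3$ and $\gamma\ge1/3$ such that, for each $p\ge C\varepsilon^{-1}\log(1/\varepsilon)$, we have $\inf_{n\ge1}\mathrm{err}(Z_n)\ge1-C\varepsilon$*

- *with probability $1-o(1)$ for sign-fixing with $k=2$;*
- *with probability at least $c$ for the vanilla version with $k=3$.*

**Other substitutes for OPT.** One might choose signs so as to correct the orientation, or also permute the columns. The next result limits all such repairs. It concerns the aggregation of exact local eigenbases, to which the local bases converge as $p\to\infty$.

**Theorem 5 (Finite alignment families).** *Let $\mathcal F\subset\mathcal O_k$ be finite and nonempty, and suppose that*
$$\Gamma^2:=\frac{k(k-1)}{8\ln(2^k|\mathcal F|)}-1>0.$$
*There are instances with $d=2k$, $\kappa\le3$, $\gamma\ge1/3$ and arbitrarily small $\varepsilon$ such that, for all ordered top-$k$ eigenbases $V_i$ of $M_i$ and all $D_1,D_2\in\mathcal F$,*
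$$\tan\theta_k(M_1V_1D_1+M_2V_2D_2)\ge\Gamma\,\max_i\tan\theta_k(V_i)>0.$$

For large $k$, even the best signs can therefore lose a factor of order $\sqrt k$ against a single worker, and the best signed permutations a factor of order $\sqrt{k/\log k}$. A bounded loss requires $e^{\Omega(k^2)}$ matrices, which is the size of a constant-radius net of the whole orthogonal group.

## 6 Discussion

**Dependence on the start.** The exponential in the bound of Li et al. is real for exceptional starts. Let $M_\pm\in\mathbb R^{2\times2}$ have eigenvalues $1,1/2$ and top eigenvectors $(\cos\phi,\pm\sin\phi)$. Then
$$M_\pm^te_2=\big(\pm(1-2^{-t})\sin\phi\cos\phi,\ \sin^2\phi+2^{-t}\cos^2\phi\big).$$
From $Z_0=e_2$, the vanilla residual is $\Theta(\min\{1,2^p\phi\})$, while $\varepsilon=\Theta(\phi)$ and $\kappa\le2$. Thus Theorem 1 needs a condition on the start.

**The role of signs.** In the range of Theorem 1, sign-fixing never flips a sign. There it can only serve to repair a QR routine that does not enforce a positive diagonal.

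**Limitations.** Condition (2) contains $d^{3/2}$ for a Gaussian start, whereas the condition of Li et al. contains $\sqrt d$. Theorem 1 therefore does not subsume their result for very small $p$. The dependence of the breakdown point on $d$ and $k$ remains open, as does the logarithm in Proposition 1. Our collapse results concern long constant periods and two groups of equal weight. They do not conflict with experiments that use short or decaying periods.

## 7 Conclusion

Without OPT, `LocalPower` has worst-case limiting error $\Theta(p\varepsilon^2\log k/\gamma)$ for periods up to order $1/\varepsilon$. Beyond that order, sign-fixing can fail completely, even on Gaussian data. For long periods, a worst-case guarantee comparable to that of OPT requires an alignment family of size $e^{\Omega(k^2)}$.

# Appendix

## A Proof for Section 4

### A.1 Nested Subspaces

Rotate and scale so that $M=\mathrm{diag}(\Sigma_1,\Sigma_2)$ is diagonal, $U_k=[I;0]$ and $\sigma_k=1$. Put $E_i=M_i-M$, so that $\|E_i\|\le\varepsilon$ and $\sum_iw_iE_i=0$.

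For $x\ne0$, let $c_j(x)=\|x_{\le j}\|/\|x\|$. Then $c_j(Z):=\cos\theta_j(Z)$ is the minimum of $c_j(x)$ over $\mathcal R_j(Z)$. If it is positive, $\mathcal R_j(Z)$ is the range of $[I;X]$ for a unique $X$, and
$$\|X\|=\tan\theta_j(Z),\qquad\|[I;X]\|=\|[-X,I]\|=1/c_j(Z).$$
For $j=k$ we denote this matrix by $X(Z)$.

**Lemma 1 (From subspaces to bases).** *Let $Z,Z'\in\mathcal O_{d\times k}$ satisfy $\mathrm{dist}(\mathcal R_j(Z),\mathcal R_j(Z'))\le\xi\le1$ for all $j\le k$. If $C=Z^\top Z'$ has nonnegative diagonal, then $\|Z-Z'\|\le\ell\xi$.*

*Proof.* Each corner block $C_{>j,\le j}$ has norm at most $\xi$. We use the dyadic decomposition of Kwapień and Pełczyński (1970). For each dyadic interval of indices, take the block of $C$ with rows in its second half and columns in its first half. These blocks partition the strictly lower part of $C$, and each lies in a corner block. They form $\lceil\log_2k\rceil$ levels, and blocks on one level share no rows or columns. So the strictly lower part has norm at most $\lceil\log_2k\rceil\xi$. The same holds for the strictly upper part.

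Let $\Pi_j$ project onto $\mathcal R_j(Z)$, and let $z'_j$ be column $j$ of $Z'$. Then
$$1-C_{jj}\le1-C_{jj}^2=\|\Pi_{j-1}z_j'\|^2+\|(I-\Pi_j)z_j'\|^2\le2\xi^2\le2\xi.$$
Finally, $\|Z-Z'\|\le\|I-C\|+\|(I-\Pi_k)Z'\|\le\ell\xi$. ∎

**Lemma 2 (One perturbed step).** *Let $j\le k$, $c_j(x)\ge c>2\alpha$ and $\|v\|\le\alpha\|x\|$. Then $Mx+v\ne0$ and $c_j(Mx+v)\ge c-2\alpha$.*

*Proof.* Take $\|x\|=1$ and put $u=\|(Mx)_{\le j}\|$. Then $u\ge c$, and $\|Mx\|\le u/c$ because the eigenvalues are ordered. Hence
$$c_j(Mx+v)\ge\frac{u-\alpha}{u/c+\alpha}\ge c\,\frac{u-\alpha}{u+\alpha}\ge c\Big(1-\frac{2\alpha}u\Big)\ge c-2\alpha.\qquad∎$$

### A.2 Analysis of One Round

In this subsection, (2) holds and $Z\in\mathcal O_{d\times k}$ is $L$-good. Put $r=8\ell L^2p\varepsilon$. By (2), $r\le p\beta/(48L)\le1/(96L)$.

**Lemma 3 (Local iterations).** *If $\|E\|\le\varepsilon$ and $t\le p$, then $(M+E)^tZ$ has full rank and is $2L$-good, and*
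$$\|\mathsf{orth}((M+E)^tZ)-\mathsf{orth}(M^tZ)\|\le r.$$

*Proof.* The first two claims follow from Lemma 2, since $2p\varepsilon\le1/(2L)$.

Fix $j\le k$. Let $a<j\le b$ be consecutive elements of $J\cup\{0\}$. No cut lies strictly between them, so
$$(\sigma_{a+1}/\sigma_b)^p\le(1-\beta)^{-kp}\le2.$$
Put $W_s=(M+E)^sZ$ and $\mathcal T_s=M^{t-s}\mathcal R_j(W_s)$ for $0\le s\le t$. Each $\mathcal T_s$ has dimension $j$, since $c_k(W_s)>0$.

Let $s<t$ and $h=t-s-1$. Every nonzero vector of $\mathcal T_s$ is a multiple of $M^{h+1}x$ for a unit $x\in\mathcal R_j(W_s)\subset\mathcal R_b(W_s)$. Goodness at the cut $b$ gives
$$\|M^{h+1}x\|\ge\sigma_b^{h+1}/(2L).$$
Next write $Ex=x'+y$, where $x'\in\mathcal R_a(W_{s+1})$ and $y$ vanishes in its first $a$ coordinates. If $a=0$, take $y=Ex$. Otherwise $y=[0;[-X,I]Ex]$, where $[I;X]$ spans $\mathcal R_a(W_{s+1})$. In both cases $\|y\|\le2L\varepsilon$. Now
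$$M^{h+1}x+M^hy=M^h\big((M+E)x-x'\big)\in\mathcal T_{s+1},\qquad\|M^hy\|\le2L\varepsilon\sigma_{a+1}^h.$$
Therefore $\mathrm{dist}(\mathcal T_s,\mathcal T_{s+1})\le8L^2\varepsilon$, and $\mathrm{dist}(\mathcal T_0,\mathcal T_t)\le\xi:=8L^2p\varepsilon$.

The same bound holds with $\lambda E$ in place of $E$ for every $\lambda\in[0,1]$. Along this path, the entries $C_{jj}$ of Lemma 1 are continuous, start at $1$, and satisfy $C_{jj}^2\ge1-2\xi^2>0$. They stay positive, so Lemma 1 applies. ∎

Write $Z_*=\mathsf{orth}(M^{p-1}Z)$ and $\bar Z=\sum_iw_iZ^{(i)}$. Lemma 3 gives $\|Z^{(i)}-Z^{(1)}\|\le2r<1$. Thus sign-fixing selects $D^{(i)}=I$, the residual is at most $2r$, and
$$Y=M\bar Z+\sum_iw_iE_i(Z^{(i)}-Z_*).\tag{3}$$
The sum in (3) has norm at most $\varepsilon r$.

**Lemma 4 (Averaging preserves goodness).** *The matrix $Y$ has full rank. Let $f(c)=c+\frac{p\beta}4c(1-c^2)$. For every $j\in J$,*
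$$c_j(\Phi(Z))\ge f(c_j(Z))-3r\ge\Big(1+\frac{p\beta}8\Big)\min\Big\{c_j(Z),\frac12\Big\}.$$

*Proof.* Let $c=c_j(Z)$ and $\alpha=1-(1-\beta)^{2(p-1)}\ge p\beta/2$. By (1),
$$c_j(Z_*)\ge\frac c{\sqrt{1-\alpha(1-c^2)}}\ge f(c).$$
Let $z\in\mathbb R^k$ be a unit vector supported on the first $j$ coordinates. The vector $\bar Zz$ is within $r$ of the unit vector $Z_*z$. So $\|\bar Zz\|\ge1/2$ and
$$c_j(\bar Zz)\ge\frac{f(c)-r}{1+r}\ge f(c)-2r.$$
By (3) and Lemma 2, $Yz\ne0$ and $c_j(Yz)\ge f(c)-2r-4\varepsilon r\ge f(c)-3r$. The case $j=k$ gives full rank.

For the second inequality, put $c'=\min\{c,1/2\}\ge1/L$. Since $f$ is increasing on $[0,1]$, we have $f(c)\ge c'(1+3p\beta/16)$. Also $3r\le c'p\beta/16$. ∎

Let $\mathcal LX=\Sigma_2X\Sigma_1^{-1}$, so that $\|\mathcal LX\|\le(1-\gamma)\|X\|$. Put $\tau=\min\{p,1/\gamma\}$.

**Lemma 5 (Recurrence).** $\|X(\Phi(Z))-\mathcal L^pX(Z)\|\le160\,\ell L^5p\tau\varepsilon^2$.

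*Proof.* Suppose that $M[I;X]+\Delta$ has the same range as $[I;X']$. Multiplying on the left by $[-X',I]$ gives
$$X'=\mathcal LX+[-X',I]\,\Delta\,\Sigma_1^{-1}.\tag{4}$$

*First step: local iterations.* Put $X_i^t=X(M_i^tZ)$ and $X_*^t=\mathcal L^tX(Z)$. By (4),
$$X_i^{t+1}=\mathcal LX_i^t+[-X_i^{t+1},I]\,E_i\,[I;X_i^t]\,\Sigma_1^{-1}.$$
The last term has norm at most $4L^2\varepsilon$. Hence $\|X_i^t-X_*^t\|\le h:=4L^2\varepsilon\tau$ for $t\le p$.

Replacing $X_i$ by $X_*$ in that last term changes it by at most $4Lh\varepsilon$. After the replacement its weighted average is zero, because $\sum_iw_iE_i=0$. We now take $t=p-1$ and drop the superscript. Summing over the steps gives
$$\Big\|\sum_iw_iX_i-X_*\Big\|\le4Lh\varepsilon\tau=16L^3\tau^2\varepsilon^2.$$

*Second step: averaging the bases.* Write $Z^{(i)}=[I;X_i]T_i$ and $\bar T=\sum_iw_iT_i$. Each $T_i$ is within $r$ of the top block of $Z_*$, whose singular values are at least $1/L$. So $\|\bar T^{-1}\|\le2L$ and $\|T_i-\bar T\|\le2r$. We have
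$$X(\bar Z)=\sum_iw_iX_i+\sum_iw_i(X_i-X_*)(T_i-\bar T)\bar T^{-1}.$$
The second sum has norm at most $4Lhr=128\,\ell L^5p\tau\varepsilon^2$.

*Third step: the last multiplication.* Apply (4) to $Y\bar T^{-1}$. By (3) and Lemma 4,
$$\|X(\Phi(Z))-\mathcal LX(\bar Z)\|\le L\cdot\varepsilon r\cdot2L=16\,\ell L^4p\varepsilon^2.$$
Adding the three bounds and using $1\le\tau\le p$ proves the lemma. ∎

### A.3 Proof of Theorem 1

By Lemma 4, every $Z_n$ is $L$-good, and $Z_n$ is $2$-good for $n\ge n_0$. The equality of the two variants and the residual bound were shown before (3).

Iterate Lemma 5, using $\mathrm{err}(Z)\le\|X(Z)\|$, $\|X(Z_0)\|\le L$ and $1-(1-\gamma)^p\ge\gamma\tau/2$. This gives the error bound. Since (2) remains true with $L=2$, we may restart the argument at $n_0$.

For the Gaussian start, $c_j(Z_0)\ge1/(\|G_j^{-1}\|\|G\|)$, where $G_j$ is the leading $j\times j$ block of $G$. We use two published bounds:

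- $\mathbb P(\|G_j^{-1}\|\ge x)\le2.35\sqrt j/x$ (Sankar et al., 2006);
- $\mathbb P(\|G\|\ge\sqrt d+\sqrt k+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001).

A union bound with $x=5k^{3/2}/\delta$ and $t=\sqrt{2\ln(2/\delta)}$ completes the proof. ∎

## B Proof for Section 5

### B.1 Proof of Theorem 2

Write $A_U$ for the strictly upper triangular part of $A$. The next lemma is a form of the classical Hilbert matrix example.

**Lemma 6.** *For every $k\ge2$ there is a symmetric $k\times k$ matrix $A$ with zero diagonal, $\|A\|\le1$ and $\|A_U\|\ge\max\{1,c_0\log k\}$, where $c_0>0$ is absolute.*

*Proof.* Let $h=\lfloor k/2\rfloor$. Let $K\in\mathbb R^{h\times h}$ have zero diagonal and entries $1/(j-i)$ elsewhere. Hilbert's inequality gives $\|K\|\le\pi$. Testing on the constant vector gives $\|K_U\|\ge\ln h-1$. The matrix $\pi^{-1}K\otimes\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, padded with zeros if necessary, is symmetric, and its upper part has norm $\|K_U\|/\pi$. Take the better of this matrix and $e_1e_2^\top+e_2e_1^\top$. ∎

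**First step: the instance.** Put $\omega=p\varepsilon$, $\beta=\sqrt\omega/p$ and $\mu=1-\gamma$. Take $A$ from Lemma 6 and a unit vector $v$ with $\|v^\top A_U\|=\|A_U\|$. Let
$$M_\pm=\begin{pmatrix}\Sigma_1&0\\0&\mu\end{pmatrix}\pm\nu\begin{pmatrix}A&v\\v^\top&0\end{pmatrix},\qquad\Sigma_1=\mathrm{diag}\big((1-\beta)^{j-k}\big)_{j\le k}.$$
Choose $\nu\in[\varepsilon/2,\varepsilon]$ so that the local error equals $\varepsilon$. For small $\omega$, these matrices are positive definite, $\kappa<3$, and $\beta$ is admissible with $J=\{1,\dots,k\}$.

Condition (2) becomes $\sqrt\omega\le1/(384\ell L^3)$. So Assumption 1 holds with probability at least $1-\delta$ if $\omega_0$ is small. We work on this event. In the rest of this proof, constants in $O(\cdot)$ depend only on $k$ and $\gamma$, and $\zeta=\omega^{1/4}$.

**Second step: the limiting basis.** For $n\ge n_0$, apply Lemma 4 with $L=2$, so that $r=32\ell\omega$. Since $c(1+c)\ge3/4$ for $c\ge1/2$,
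$$1-c_j(Z_{n+1})\le\big(1-\tfrac3{16}\sqrt\omega\big)\big(1-c_j(Z_n)\big)+3r.$$
Thus $\sin\theta_j(Z_n)=O(\zeta)$ for every $j$ and all large $n$. By Lemma 1 and Theorem 1, after a change of column signs, $Z=Z_n$ satisfies
$$Z=[I;0]+O(\zeta),\qquad X(Z)=O(p\varepsilon^2).$$

**Third step: expansion of one round.** Write $M_\pm^tZ=[T_t^\pm;y_t^\pm]$. Then
$$T_{t+1}^\pm=\Sigma_1T_t^\pm\pm\nu(AT_t^\pm+vy_t^\pm),\qquad y_{t+1}^\pm=\mu y_t^\pm\pm\nu v^\top T_t^\pm.$$
For $t\le p$ we have $M_\pm^t=M^t+O(\omega)$ and $\Sigma_1^t=I+O(\sqrt\omega)$, so $T_t^\pm=I+O(\zeta)$. Since $y_0=O(p\varepsilon^2)$, the second recurrence gives $y_t^\pm=O(\varepsilon)$. Unrolling the recurrences now gives, in turn,
$$\begin{aligned}
T_t^+-T_t^-&=2\nu t\,(A+O(\zeta)),\\
y_p^+-y_p^-&=2\nu\sum_{s=0}^{p-1}\mu^s\,(v^\top+O(\zeta)),\\
y_p^++y_p^-&=2\mu^py_0+2\nu^2\sum_{s=0}^{p-1}\mu^s(p-1-s)\,(v^\top A+O(\zeta)).
\end{aligned}$$

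Let $R_\pm$ be the R-factor of $M_\pm^{p-1}Z$. The Gram matrices $R_\pm^\top R_\pm$ equal $I+O(\zeta)$, and their difference is $4\nu(p-1)(A+O(\zeta))$. The map $R^\top R\mapsto R^{-1}$ is smooth near $I$, and its derivative at $I$ is $\Delta\mapsto-\Delta_U-\frac12\mathrm{diag}(\Delta)$. Therefore
$$R_\pm^{-1}=I+O(\zeta),\qquad R_+^{-1}-R_-^{-1}=-4\nu(p-1)(A_U+O(\zeta)).$$

The top blocks of the two local bases thus differ by $2\nu(p-1)(A-2A_U+O(\zeta))$. As $\|A-2A_U\|\ge\|A_U\|$, this proves the bound on $\rho_n$ for small $\omega_0$.

**Fourth step: the bias.** The top block of $Y$ is $I+O(\zeta)$. Its last row is
$$\tfrac14(y_p^++y_p^-)(R_+^{-1}+R_-^{-1})+\tfrac14(y_p^+-y_p^-)(R_+^{-1}-R_-^{-1}).$$
Hence, for all large $n$,
$$X(Z_{n+1})=\mu^pX(Z_n)+\nu^2b+O(p\varepsilon^2\zeta),$$
where
$$b=\sum_{s=0}^{p-1}\mu^s\big[(p-1-s)v^\top A-2(p-1)v^\top A_U\big].$$
Since $\|v^\top A\|\le1\le\|A_U\|$, we have $\|b\|\ge(p-1)\|A_U\|(1-\mu^p)/\gamma$. Iterating, and using $1-\mu^p\ge\gamma$, gives
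$$\liminf_n\|X(Z_n)\|\ge\frac{\nu^2(p-1)\|A_U\|}\gamma-O(p\varepsilon^2\zeta).$$
For small $\omega_0$, the remainder is at most half of the main term, and $\mathrm{err}(Z_n)\ge\|X(Z_n)\|/2$. ∎

### B.2 The Limit of a Round

Fix $\mu\in(0,1)$ and $M_0=\mathrm{diag}(I_k,\mu I_{d-k})$. Consider a sequence of two-worker instances and periods with $\nu\to0$, $p\nu\to\infty$ and
$$M_i=M_0+\nu\begin{pmatrix}A_i&B_i^\top\\B_i&C_i\end{pmatrix}+o(\nu).\tag{5}$$
Assume that $A_i=O_i\Lambda_iO_i^\top$, where $O_i\in\mathcal O_k$ and $\Lambda_i$ is diagonal and strictly decreasing. Assume also that $O=O_1^\top O_2$ has positive diagonal. Call $Z\in\mathcal O_{d\times k}$ *regular* if all leading principal minors of $[O_i;0]^\top Z$ are nonzero for $i=1,2$. A Gaussian start is almost surely regular.

**Lemma 7.** *Suppose that one of the following holds.*

1. *$I+O$ is invertible. Put $e_*=0$.*
2. *The kernel of $I+O$ is spanned by a unit vector $u$ with $u_k\ne0$, and $a:=g^\top(A_1-A_2)g\ne0$ for $g=O_1u$. Put*
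$$b=(B_1-B_2)g,\qquad e_*=\frac{\|b\|}{\sqrt{(1-\mu)^2a^2+\|b\|^2}}.$$

*Then, from any fixed regular start, sign-fixing satisfies $\sup_{n\ge1}|\mathrm{err}(Z_n)-e_*|\to0$.*

*Proof.* We first treat one round, with inputs $Z$ that converge to a regular basis.

*First step: local bases.* The top-$k$ eigenspace of $M_i$ is the range of $[I;X]$ with $X=O(\nu)$, by the Davis–Kahan theorem. Its invariance under $M_i$ gives $(1-\mu)X=\nu B_i+o(\nu)$. So it has an orthonormal basis $W_i$ with
$$W_i=\Big[I;\frac{\nu B_i}{1-\mu}\Big]+o(\nu),\qquad M_iW_i=\Big[I+\nu A_i;\frac{\nu B_i}{1-\mu}\Big]+o(\nu).$$
In particular, $W_i^\top M_iW_i=I+\nu A_i+o(\nu)$. The top $k$ eigenvalues of $M_i$ therefore have gaps of order $\nu$, and their eigenvectors converge to the columns of $[O_i;0]$.

By regularity, for each $j\le k$ the angle between $\mathcal R_j(Z)$ and the top-$j$ eigenspace of $M_i$ has bounded tangent. By (1), after $p-1$ steps this tangent is $e^{-\Omega(p\nu)}=o(1)$ for $j<k$, and $e^{-\Omega(p)}=o(\nu)$ for $j=k$. Hence
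$$Z^{(i)}D^{(i)}=W_iQ_i+o(\nu),\qquad Q_i\in\mathcal O_k,$$
and Lemma 1 gives $Q_i=O_iS_i+o(1)$ for sign matrices $S_i$. Since $O$ has positive diagonal, sign-fixing forces $S_1=S_2$ eventually. Changing the column signs of $Y$, we may assume that $Q_i\to O_i$. Then
$$2Y=\sum_{i=1}^2\Big[I+\nu A_i;\frac{\nu B_i}{1-\mu}\Big]Q_i+o(\nu)\ \longrightarrow\ N:=[O_1+O_2;0].\tag{6}$$

*Second step: aggregation.* In case 1, $\mathsf{orth}(Y)$ tends to $Z_\infty:=\mathsf{orth}(N)$.

In case 2, $\det O=-1$, so eventually $\det(Q_1^\top Q_2)=-1$. There is then a unit vector $u_\nu$ with $(Q_1+Q_2)u_\nu=0$ *exactly*, and we may choose its sign so that $u_\nu\to u$. By (6),
$$2Yu_\nu/\nu\ \longrightarrow\ y:=\big[(A_1-A_2)g;\ b/(1-\mu)\big].$$
Since $u_k\ne0$, replacing the last column of $Y$ by $2Yu_\nu/\nu$ preserves every $\mathcal R_j(Y)$. For the same reason, the first $k-1$ columns $N'$ of $N$ are independent. They span $\{[x;0]:x\perp g\}$, because $g^\top(O_1+O_2)=0$.

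As $a\ne0$, the matrix $[N',y]$ has an invertible top block. So $\mathsf{orth}(Y)$ tends, up to column signs, to $Z_\infty:=\mathsf{orth}([N',y])$. Its range is
$$\{[x;0]:x\perp g\}\ \oplus\ \mathrm{span}\,[ag;\ b/(1-\mu)].$$
In both cases, the range of $Z_\infty$ is at distance $e_*$ from that of $[I;0]$.

*Third step: $Z_\infty$ is regular.* Its minors of order $k$ are nonzero because its top block is invertible. For $j<k$, its minors are nonzero multiples of the leading minors of $I+O$ or $I+O^\top$. If one vanished, some $x\ne0$ supported on the first $j$ coordinates would satisfy
$$\|x+Ox\|^2=2x^\top(I+O)x=0.$$
This is impossible in case 1, and it contradicts $u_k\ne0$ in case 2.

*Fourth step: all rounds.* Regularity is an open condition. Let $\mathcal K$ consist of $Z_0$ and small closed neighborhoods of all $Z_\infty S$, with $S$ a sign matrix, chosen so that every element of $\mathcal K$ is regular. The first two steps apply along every subsequence to every convergent sequence of inputs in $\mathcal K$. By compactness,
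$$\sup_{Z\in\mathcal K}\min_S\|\Phi(Z)-Z_\infty S\|\to0.$$
Thus eventually $\Phi(\mathcal K)\subset\mathcal K$, and the convergence is uniform over all rounds $n\ge1$. The top-$k$ eigenspace of $M$ tends to the range of $[I;0]$, so the lemma follows. ∎

### B.3 Proof of Theorem 3

Take $\mu=1/2$, $u=(1,\dots,1)^\top/\sqrt k$ and $\Lambda=\mathrm{diag}(k,\dots,1)$. Define $M_i$ by (5), without the remainder, using
$$O_1=I,\quad O_2=I-2uu^\top,\quad\Lambda_1=\Lambda+I,\quad\Lambda_2=\Lambda,\quad B_1=-B_2=t\,e_1u^\top,\quad C_i=0.$$
The diagonal entries of $O$ equal $1-2/k>0$. Case 2 of Lemma 7 holds with $a=1$ and $\|b\|=2t$. Fix $t$ so large that $e_*>1-\delta$. As $\nu\to0$, we have $\kappa\to2$ and $\gamma\to1/2$, and $\varepsilon=\Theta(\nu)$ depends continuously on $\nu$.

If the theorem failed for this family, there would be a sequence with $\nu\to0$ and $p\nu\to\infty$ along which $\mathbb P(\inf_{n\ge1}\mathrm{err}(Z_n)<1-\delta)>\delta$. But this infimum tends to $e_*$ almost surely by Lemma 7. ∎

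### B.4 Proof of Theorem 4

**Short periods.** We have $\varepsilon=O_{\mathbb P}(s^{-1/2})$ and $\gamma\to1-\mu$ in probability. For any fixed $\delta$, Assumption 1 therefore holds with probability at least $1-\delta-o(1)$. Theorem 1 gives part 1.

**Long periods.** By the central limit theorem and Skorokhod's representation, we may assume that (5) holds almost surely with $\nu=s^{-1/2}$. The matrices $A_1,A_2,B_1,B_2$ are independent. The entries of $B_i$ are independent $N(0,\mu)$. Each $A_i$ is a GOE matrix with off-diagonal variance $1$ and diagonal variance $2$. Its eigenvalues have a density, and its eigenbasis can be taken Haar-distributed and independent of them.

After changing the column signs of $O_2$, we have $O=HS$, where $H$ is Haar and $S=\mathrm{diag}(\mathrm{sgn}\,H_{jj})$. So $\mathbb P(\det O=-1)=q_k$.

A Haar matrix of determinant $1$ almost surely has no eigenvalue $-1$. One of determinant $-1$ almost surely has $-1$ as a simple eigenvalue, and by conjugation invariance the last coordinate of its eigenvector is nonzero. These properties pass to $O$, which is one of $2^k$ Haar-distributed matrices.

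Condition on $O_1,O_2$ with $\det O=-1$. Then $a=u^\top(\Lambda_1-\Lambda_2)u$ is almost surely nonzero, and $b\sim N(0,2\mu I_{d-k})$ is independent of $a$. Lemma 7 thus applies almost surely. It gives the convergence in part 2, with $\mathbb P(e_*>0)=q_k$.

Under the same conditioning, $a=F(\Lambda_1)-F(\Lambda_2)$, where $F(A)=\sum_ju_j^2\lambda_j(A)$. The function $F$ is $1$-Lipschitz in the Frobenius norm by the Hoffman–Wielandt inequality. The Gaussian Poincaré inequality bounds its variance under the GOE by $2$, so $\mathbb Ea^2\le4$. Consequently,
$$\mathbb E[1-e_*^2\mid e_*>0]\le4(1-\mu)^2\,\mathbb E\|b\|^{-2}=\frac{2(1-\mu)^2}{\mu(d-k-2)}\le\frac1{d-k-2}.$$

**The probability $q_k$.** For $k\ge3$, the reflection $O_2$ of Section B.3 has a neighborhood with negative determinant and positive diagonal. Hence $q_k>0$.

Next, $1-2q_k=\mathbb E[\det H\prod_j\mathrm{sgn}\,H_{jj}]$. Fix $h\le k/2$. Multiply $H$ on the right by independent uniform rotations of the first $h$ pairs of coordinates. This preserves its law and its determinant. Let $N_1,\dots,N_h$ be the corresponding $2\times2$ diagonal blocks of $H$. Averaging over the rotations first gives
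$$|1-2q_k|\le\mathbb E\prod_{l\le h}\Big|1-\frac{2\psi(N_l)}\pi\Big|,$$
where $\psi(N)$ is the angle between $(N_{11},N_{12})$ and $(N_{22},-N_{21})$. Indeed, the two diagonal entries of a rotated block are the inner products of these vectors with one uniform unit vector.

As $k\to\infty$, any fixed set of entries of $\sqrt kH$ converges in law to independent standard Gaussians (see Meckes, 2019). In the limit, the angles are independent and uniform on $[0,\pi]$. Thus $\limsup_k|1-2q_k|\le2^{-h}$ for every $h$. ∎

### B.5 Proof of Proposition 1

Let $k\in\{2,3\}$, $d=2k-1$, $u=(1,\dots,1)^\top/\sqrt k$ and $P=uu^\top$. Choose $K\in\mathbb R^{(k-1)\times k}$ with $K^\top K=I-P$. For small $\phi>0$, put $\Lambda=I+\phi\,\mathrm{diag}(k-1,\dots,0)$ and
$$V_\pm=[P\pm\cos\phi\,(I-P);\ \sin\phi\,K],\qquad M_\pm=V_\pm\Lambda V_\pm^\top+\tfrac12(I-V_\pm V_\pm^\top).$$
Then $V_\pm\in\mathcal O_{d\times k}$, $M=\mathrm{diag}(I_k,\frac12I)+O(\phi)$ and $\varepsilon=\Theta(\phi)$.

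Let $Y_\circ=\frac12(V_++V_-)\Lambda=[P;\sin\phi\,K]\Lambda$ and $Z_\circ=\mathsf{orth}(Y_\circ)$. The range of $Z_\circ$ contains $e_d$, so $\mathrm{err}(Z_\circ)\ge1-O(\phi)$. Moreover,
$$V_\pm^\top Y_\circ=\big(P+\sin^2\phi\,(I-P)\big)\Lambda,\qquad\|Y_\circ\|\le2.$$
So every leading principal minor of $V_\pm^\top Z_\circ$ is at least $(\sin\phi)^6/8\ge2\phi^7$.

Suppose that all leading principal minors of $V_\pm^\top Z$ have modulus at least $\phi^7$. Then the angle between $\mathcal R_j(Z)$ and $\mathcal R_j(V_\pm)$ has cosine at least $\phi^7$. Each local step multiplies its tangent by at most $1-\phi/2$. For large $C$, Lemma 1 shows that the local bases equal $V_\pm S_\pm+O(\phi^{10})$ for sign matrices $S_\pm$.

If the two sign matrices equal the same $S$ after alignment, then $Y=Y_\circ S+O(\phi^{10})$. Since $\sigma_{\min}(Y_\circ)\ge\sin\phi$, this gives $\Phi(Z)=Z_\circ S+O(\phi^9)$. The condition on the minors then holds again, with positive minors if $S=I$. It remains to check that the signs agree.

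For $k=2$, the diagonal entries of $V_+^\top V_-$ equal $\sin^2\phi$, so sign-fixing makes the signs agree in every round. The Gaussian start satisfies the condition on the minors with probability $1-o(1)$.

For $k=3$, local iterations preserve the signs of the minors, since $V_\pm^\top M_\pm=\Lambda V_\pm^\top$. If the minors start positive, then $S_\pm=I$ in every round. Let $Q$ be the rotation by $\pi/2$ about $u$. At $\phi=0$, the matrices $V_\pm^\top[Q;0]$ are $Q$ and $Q^\top$, whose leading minors are $1/3,1/3,1$. A fixed neighborhood of $[Q;0]$ therefore works for all small $\phi$, and it has positive probability. ∎

### B.6 Proof of Theorem 5

**Lemma 8.** *For a Haar-distributed $H\in\mathcal O_k$ and $t\in(0,1)$,*
$$\mathbb P\big(\sigma_{\min}(I+H)^2\ge4t\big)\le\tfrac12(1-t)^{k(k-1)/4}.$$

*Proof.* If $\det H=-1$, then $I+H$ is singular. Otherwise, let $\vartheta_1,\dots,\vartheta_h$ be the rotation angles of $H$, where $h=\lfloor k/2\rfloor$, and put $x_j=\sin^2(\vartheta_j/2)$. By Weyl's integration formula (see Meckes, 2019), these variables have density proportional to
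$$\prod_{i<j}(x_i-x_j)^2\prod_jx_j^\alpha(1-x_j)^{-1/2}$$
on $[0,1]^h$, with $\alpha=-1/2$ for even $k$ and $\alpha=1/2$ for odd $k$. The event says that $x_j\le1-t$ for all $j$. Substitute $x_j=(1-t)y_j$ and use $1-x_j\ge1-y_j$. The conditional probability is then at most $(1-t)^{h^2+h\alpha}$, and $h^2+h\alpha=k(k-1)/4$. ∎

Put $t=1/(1+\Gamma^2)$. Consider the matrices
$$H'=HS_2D_2(S_1D_1)^{-1},$$
where $S_i$ are sign matrices and $D_i\in\mathcal F$. There are at most $(2^k|\mathcal F|)^2=e^{tk(k-1)/4}$ choices, and each is Haar-distributed. By Lemma 8 and a union bound, we can fix $H$ so that $\sigma_{\min}(I+H')^2<4t$ for every choice.

Fix a small $\phi>0$. Let $W_1=[\cos\phi\,I;\sin\phi\,I]$ and $W_2=[\cos\phi\,I;-\sin\phi\,I]H$, and put
$$M_i=\tfrac12I+W_i\big(\tfrac12I+\zeta\,\mathrm{diag}(k,\dots,1)\big)W_i^\top.$$
For $\zeta>0$, the ordered top-$k$ eigenbases are exactly $V_i=W_iS_i$.

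Keep these $V_i$ and set $\zeta=0$. The global eigenspace is then the range of $[I;0]$, and $\tan\theta_k(V_i)=\tan\phi$. The aggregate has the same range as
$$[\cos\phi\,(I+H');\ \sin\phi\,(I-H')],$$
which has full rank. Some unit vector $x$ has $\|(I+H')x\|^2<4t$, and hence $\|(I-H')x\|^2>4(1-t)$. So the largest principal angle of the aggregate has tangent strictly greater than
$$\sqrt{(1-t)/t}\,\tan\phi=\Gamma\tan\phi.$$
There are finitely many choices, and angles are continuous, so the strict inequalities persist for small $\zeta>0$. Finally, $\kappa\to2$, $\gamma\to1/2$ and $\varepsilon\to0$ as $\phi,\zeta\to0$. ∎

## C Related Work

The closest work is Li et al. (2021), from which we take the algorithm, the residual, and the description of alignment by a set $\mathcal F$. Guo et al. (2021) extend its analysis to privacy and partial participation, using OPT. Both build on the noisy power method of Hardt and Price (2014). Aguié et al. (2026) give a tight analysis of the accelerated noisy power method under adversarial noise, also working with the matrix $X(Z)$. Our setting differs in that the perturbations are generated by the algorithm, and their first-order terms cancel.

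For one-shot averaging, Garber et al. (2017) prove upper and lower bounds for sign-fixing at $k=1$. They also show that averaging eigenvectors with random signs does not improve on a single worker. Fan et al. (2019) avoid alignment by averaging projectors, and Li, Zhang and Zhou (2025) refine that estimator with a few global iterations. Charisopoulos et al. (2021) prove that one-shot averaging with OPT has error $O(\varepsilon^2/\gamma^2)$. The first-order cancellation in Lemma 5 follows the idea of these one-shot analyses. We know of no earlier guarantee polynomial in $p$ for unaligned bases, and of no earlier proof that sign-fixing can be inconsistent.

The logarithm in Theorems 1 and 2 is the norm of triangular truncation (Kwapień and Pełczyński, 1970). Edelman and Mascarenhas (1995) showed its role in perturbation bounds for the Cholesky factor. Lemmas 1 and 6 adapt these classical arguments, and Lemma 8 is a direct consequence of Weyl's formula.
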